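# How Much Channel Knowledge Does Jamming Need? Secure Sum GDoF of the Symmetric Two-User Interference Channel with Partial CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian interference channel with confidential messages when the transmitters know each channel coefficient only up to an error of order $P^{-\beta/2}$. The errors are i.i.d. over time, have a bounded density after scaling, and are known to the receivers. For the symmetric channel we determine the secure sum generalized degrees of freedom (GDoF) for every interference exponent $\alpha$ and every precision $\beta$. The formula holds for all nominal coefficients if $\alpha\ne1$, and for almost all if $\alpha=1$. For $\alpha<2$, wiretap coding without jamming is optimal exactly when $\alpha\le\max\{2/3,\,1-\beta/2\}$. At $\alpha=1$ the secure sum degrees of freedom equal $\min\{\beta,2/3\}$. For finite precision ($\beta=0$) we also determine the whole secure GDoF region for arbitrary link strengths. The converse attaches a random noise floor to each receiver, for any code. The scheme staggers the two floors and recycles jamming symbols between time slots.

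## I. Introduction

Wyner [1] showed that a noisy channel can keep a message secret without a key. In a network, one transmitter can also protect another's message by jamming the eavesdropper [2], [3]. At high signal-to-noise ratio the best jamming signals are structured [4]: they are aligned with the message, so that the eavesdropper observes only a sum. Xie and Ulukus [5] showed in this way that the two-user interference channel with confidential messages has $2/3$ secure sum degrees of freedom (DoF) for almost all gains.

Chen [6] asked when such jamming is worth its overhead, and in particular the cost of acquiring channel state information at the transmitters (CSIT). His benchmark uses Gaussian wiretap codebooks and treats interference as noise (GWC-TIN). It needs only the link strengths. Assuming perfect CSIT, he found the secure sum GDoF of the symmetric channel and showed that GWC-TIN stops being optimal at $\alpha=2/3$. This leaves open how precisely the channel must be known before jamming helps, and what each further bit of precision gains.

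This work answers both questions for the symmetric channel with i.i.d. estimation errors of order $P^{-\beta/2}$. Theorem 1 gives the secure sum GDoF as a function of $(\alpha,\beta)$, with a null set of coefficients excluded at $\alpha=1$. Chen's curve is the case $\beta=\infty$.

The natural adaptation of his scheme lowers the power until the alignment error falls below the noise, and this is not optimal in general. At $\alpha=1$ and $\beta\le1$ it gives $2\beta/3$, whereas the optimum is $\min\{\beta,2/3\}$. Theorem 2 gives the full region for all four link strengths when $\beta=0$.

Both converses rest on a structural fact about arbitrary codes. At each time, each receiver has a *floor* and a *ceiling*, at most $\beta$ apart on the scale of power exponents. Below the floor its output is useless. Between the two it learns only the nominal sum of the inputs. Above the ceiling it learns each input separately. Aligned jamming therefore works only inside this window. The two receivers' windows need not be at the same height, and the optimal scheme exploits this.

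**Some related works:** Chen and Geng [7] solved the symmetric wiretap channel with a helper under perfect CSIT. Mukherjee, Xie and Ulukus [8] studied networks in which the legitimate links are known perfectly and the eavesdropper's links are unknown.

The closest results on channel uncertainty concern $\beta=0$. Chan, Geng and Jafar [9] identified a regime in which treating interference as noise, with power control and jamming, is optimal. Chan and Jafar [10] found the secure GDoF region of the Z channel, which is the case $\alpha_{21}=0$ of Theorem 2. Those works use the aligned images bounds of Davoodi and Jafar [11], [12], whose partial CSIT model we adopt. Our Lemma 2 uses their estimate of the probability that two inputs align. We apply it to a conditionally independent copy of the input, a device familiar from [13], and obtain an entropy formula that is tight at the GDoF scale.

Our scheme uses the deterministic model of [14], studied with secrecy in [15], together with the digit mapping of [16] and, at $\alpha=1$, real alignment [17]. Resending noise that one receiver has already observed is an idea from broadcast channels with delayed CSIT [18]. Here it is done by separate transmitters without feedback.

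Section II gives the model and Section III the results. Section IV describes the scheme, Section V proves the floor lemma, and Section VI proves the converse. The appendices treat $\alpha=1$ and Theorem 2. We write $\mathbb H$, $\mathbb I$ and $\mathrm h$ for entropy, mutual information and differential entropy, in bits. Also $\bar P=\sqrt P$, $L=\log\bar P$, $(x)^+=\max\{x,0\}$ and $\bar k=3-k$.

## II. System Model and Preliminaries

### A. Gaussian interference channel with partial CSIT

Receiver $k\in\{1,2\}$ observes, for $t=1,\dots,n$,
$$y_k(t)=\sum_{j=1}^2\bar P^{\alpha_{kj}}g_{kj}(t)x_j(t)+z_k(t),\tag{1}$$
$$g_{kj}(t)=h_{kj}+\bar P^{-\beta}e_{kj}(t).\tag{2}$$
Here $\alpha_{kj}\ge0$, the noises are i.i.d. $\mathcal N(0,1)$, and $\frac1n\sum_t\mathbb E x_j(t)^2\le1$. The nominal coefficients $h_{kj}\in(1,2]$ are fixed and known to all nodes.

The errors $e_{kj}(t)$ are i.i.d. over $k,j,t$, with a fixed bounded density on $[-\frac12,\frac12]$. Their collection $\mathcal G$ is known to the receivers and independent of everything at the transmitters. The exponent $\beta\in[0,\infty]$ is the CSIT precision. The value $\beta=0$ is finite precision CSIT, and $\beta=\infty$ is the perfect CSIT of [6].

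Transmitter $k$ encodes a uniform message $W_k$ of rate $R_k$ using private randomness, independently of the other transmitter. A rate pair is achievable if, for every $\epsilon>0$, some code has error probabilities at most $\epsilon$ and
$$\mathbb I(W_k;y_{\bar k}^n\mid\mathcal G)\le n\epsilon,\qquad k=1,2.\tag{3}$$
The secure GDoF region consists of the limits of achievable pairs $(R_1,R_2)/L$ as $P\to\infty$. Its largest coordinate sum is $d_{\rm sum}$. Put
$$a=\alpha_{11}-\alpha_{21},\qquad b=\alpha_{22}-\alpha_{12},\qquad M_k=\min\{\alpha_{k1},\alpha_{k2}\}.$$
The *symmetric* channel has $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=\alpha$. For it we write
$$\Delta=1-\alpha,\qquad D=|\Delta|,\qquad M=\min\{1,\alpha\},\qquad\bar\beta=\min\{\beta,M\}.$$

### B. Wiretap coding and noise removal

We use the inner bound of [3, Theorem 2], applied to blocks of $n$ slots. If $(V_1,x_1^n)$ and $(V_2,x_2^n)$ are independent and satisfy the power constraints, then the rates
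$$R_k=\tfrac1n\big(\mathbb I(V_k;y_k^n\mid\mathcal G)-\mathbb I(V_k;y_{\bar k}^n\mid V_{\bar k},\mathcal G)\big)^+\tag{4}$$
are achievable. GWC-TIN takes $V_k=x_k$ Gaussian with variance $P^{-\alpha_{\bar kk}}$. It achieves the GDoF pair $(a^+,b^+)$ for every $\beta$.

Every integer-valued random variable $Z$ satisfies
$$\mathbb H(Z)\le2\,\mathbb E\log(1+|Z|)+2,\tag{5}$$
because $\sum_z(1+|z|)^{-2}<4$. Let $x_{kj}=\bar P^{\alpha_{kj}}x_j$, and define the noiseless output and the nominal sum by
$$Y_k(t)=\lfloor g_{k1}(t)x_{k1}(t)+g_{k2}(t)x_{k2}(t)\rfloor,\qquad s_k=h_{k1}x_{k1}+h_{k2}x_{k2}.\tag{6}$$
A signal written without $t$ denotes the whole sequence.

**Lemma 1.** *If $(V,V',x_1,x_2)$ is independent of $\mathcal G$ and the noises, then*
$$\big|\mathbb I(V;y_k\mid V',\mathcal G)-\mathbb I(V;Y_k\mid V',\mathcal G)\big|=O(n).$$
*This remains true if $Y_k$ is computed from inputs rounded toward zero to multiples of $\bar P^{-\max\alpha_{ij}}$.*

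*Proof.* In both cases $y_k(t)-Y_k(t)=z_k(t)+O(1)$. Hence $\mathbb H(Y_k\mid y_k)=O(n)$ by (5), and $\mathbb I(V;y_k\mid Y_k,V',\mathcal G)\le\mathrm h(y_k-Y_k)-\mathrm h(z_k)=O(n)$. ∎

### C. The effective noise floor

For real sequences $x$ and $c$, the part of $x$ above height $c$ is
$$x[c]=\big(\lfloor\bar P^{-c(t)}x(t)\rfloor\big)_{t\le n}.$$
Since $Y_k=\lfloor s_k+\bar P^{-\beta}(e_{k1}x_{k1}+e_{k2}x_{k2})\rfloor$, we have the following counting fact.

**(U)** If $0\le\ell\le m\le\ell+\beta$, then given $\mathcal G$, $x_{k1}[m]$, $x_{k2}[m]$ and $s_k[\ell]$, each $Y_k(t)$ has $O(\bar P^{\ell(t)})$ possible values.

The next lemma says that the resulting entropy bound is always tight for some random $\ell$ and $m$ of negligible entropy.

**Lemma 2 (floor lemma).** *Let $\xi$ be a discrete random variable of finite entropy, independent of $\mathcal G$, that determines inputs satisfying the power constraints. Let $V$ be a function of $\xi$, and fix $k$. On an extension of the probability space there is a random sequence $m\in[0,M_k]^n$ with $\mathbb H(m)=O(n\log L)$ such that, for $\ell=(m-\beta)^+$ and $T=(x_{k1}[m],x_{k2}[m],s_k[\ell])$,*
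$$\mathbb H(Y_k\mid V,\mathcal G)\ge L\sum_t\mathbb E\ell(t)+\mathbb H(T\mid V,m)-O(n\log L).\tag{7}$$
*The constants do not depend on $n$ or on the law of $\xi$.*

*Proof.* See Section V. ∎

Given $T$ and $m$, each coordinate of $s_k[0]$ has $O(\bar P^{\ell(t)})$ values. So (7) implies
$$\mathbb H(Y_k\mid V,\mathcal G)\ge\mathbb H(s_k[0]\mid V)-O(n\log L).\tag{8}$$

## III. Main Results

**Theorem 1.** *Consider the symmetric channel of Section II-A with any $\beta\in[0,\infty]$. The following holds for all nominal coefficients if $\alpha\ne1$, and for almost all if $\alpha=1$.*

*For $0\le\alpha\le1$,*
$$d_{\rm sum}=2D+\min\Big\{2(\bar\beta-2D)^+,\ \ \bar\beta,\ \ \tfrac23\max\{\bar\beta,1-2D\}\Big\}.\tag{9}$$
*For $1\le\alpha\le2$, with $d_0=\min\{2D,1-D\}$,*
$$d_{\rm sum}=\min\Big\{\max\{2(\bar\beta-D),d_0\},\ \ \bar\beta+2D,\ \ \max\{\bar\beta+D,\tfrac\alpha2\},\ \ \tfrac23\max\{\bar\beta+D,1\}\Big\}.\tag{10}$$
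*For $\alpha\ge2$, $d_{\rm sum}=0$.*

*Proof.* Achievability is proved in Section IV for $\alpha\ne1$ and in Appendix A for $\alpha=1$. The converse is Lemma 5 in Section VI, and it holds for all coefficients. ∎

Setting $\bar\beta=M$ recovers the formula of [6, Theorem 1]. Comparing (9) and (10) with that formula, and with the GWC-TIN value $2(1-\alpha)^+$, gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\alpha<2$.*

1. *GWC-TIN achieves $d_{\rm sum}$ if and only if $\alpha\le\max\{2/3,\,1-\beta/2\}$.*
2. *At $\alpha=1$, $d_{\rm sum}=\min\{\beta,2/3\}$.*
3. *The least $\beta$ that attains the perfect CSIT value is $0$ for $\alpha\le2/3$, is $\alpha$ for $2/3<\alpha<1$, is $2/3$ for $\alpha=1$, and is $1$ for $1<\alpha<2$.*

We now allow arbitrary link strengths. Let
$$C_1=|a+b|+(\min\{a,-b\})^+,\qquad C_2=|a+b|+(\min\{b,-a\})^+,$$
$$\phi_1(\lambda)=\min\{(a+\lambda)^+,C_1\},\qquad\phi_2(\lambda)=\min\{(b-\lambda)^+,C_2\}.\tag{11}$$

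**Theorem 2.** *For $\beta=0$, all link strengths and all nominal coefficients, the secure GDoF region is the convex hull of the rectangles*
$$[0,\phi_1(\lambda)]\times[0,\phi_2(\lambda)],\qquad-M_1\le\lambda\le M_2.$$
*This region is achievable for every $\beta$.*

*Proof.* See Appendix B. ∎

The parameter $\lambda$ is the difference between the two receivers' floors.

## IV. Cooperative Jamming Scheme

Let $\alpha\ne1$, and choose a digit size $\eta>0$ that divides $D$. In Sections IV-A to IV-C, all heights, including $D$ and $\Delta$, are integers measured in units of $\eta$.

### A. Linear schemes and signal mapping

In each slot, transmitter $j$ sends finitely many *digits* $\mathsf x_j(i)\in\mathbb F_q$, with $q$ prime. The digit $\mathsf x_j(i)$ arrives at height $i$ at receiver $j$, and at height $i-\Delta$ at receiver $\bar j$. For $i\ge1$, *row* $i$ of a receiver is the sum of the two digits that arrive at height $i$.

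Each slot has floors $\ell_k\ge0$ and ceilings $m_k=\ell_k+w$, where $w$ is the window width. Every digit used must arrive at or below the ceiling of at least one receiver.

In a *linear scheme* on $n$ slots, the digits of transmitter $j$ are linear functions of its message vector $V_j$ and of a private noise vector. All these vectors are independent and uniform. The scheme is *admissible* if, for each $k$, there is a space $K_k$ of linear forms with two properties.

- **(A1)** $K_k$ contains the coordinates of $V_k$, every row of receiver $k$ above its floor, and every digit arriving there above its ceiling.
- **(A2)** With $V_{\bar k}$ set to zero, the rows of receiver $k$ have rank at least $\dim K_k+\sum_t\ell_k(t)$.

**Lemma 3.** *Suppose admissible schemes with fixed dimensions and digit positions exist for all large primes $q$. If $w\eta\le\beta$ and every ceiling is at most $M/\eta$, then $d_{\rm sum}\ge\eta(\dim V_1+\dim V_2)/n$.*

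*Proof.* Put $\rho=(h_{11}h_{22}/h_{12}h_{21})^{1/2}$ and $Q=\bar P^{\eta}\rho^{1/\Delta}$. Choose a prime $q\in[Q/16,Q/8]$, and represent digits by $0,\dots,q-1$. Send
$$x_j=\epsilon_0\,(h_{1\bar j}h_{2\bar j})^{1/2}\,\bar P^{-1}\sum_iQ^{i-1}\mathsf x_j(i).\tag{12}$$
Every digit used has $i\eta\le1$, so a small constant $\epsilon_0$ meets the power constraint.

Since $Q^\Delta=\bar P^{1-\alpha}\rho$, the nominal sum $s_k$ is a constant multiple of
$$\sum_iQ^{i-1}\big(\mathsf x_k(i)+\mathsf x_{\bar k}(i+\Delta)\big).$$
The terms with $i\le0$ contribute $O(1)$. Distinct strings of integer digit sums at heights $i\ge1$ give values that differ by at least a positive constant. Thus $s_k[0]$ determines the rows up to $O(1)$ bits.

Put $E_k=\dim K_k+\sum_t\ell_k(t)$. By (8) and (A2),
$$\mathbb H(Y_k\mid V_{\bar k},\mathcal G)\ge E_k\eta L-o(L).\tag{13}$$
By (A1), the values of $K_k$ and one carry bit per row give the integer digit sums above the floor and the individual digits above the ceiling. With $\mathcal G$, they locate $Y_k(t)$ within $O(Q^{\ell_k}+\bar P^{-\beta}Q^{m_k})=O(Q^{\ell_k})$. Hence
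$$\mathbb H(Y_k\mid V_k,\mathcal G)\le(E_k-\dim V_k)\eta L+O(1).\tag{14}$$
Subtracting gives $\mathbb I(V_k;Y_k\mid\mathcal G)\ge\eta L\dim V_k-o(L)$. Also
$$\mathbb I(V_{\bar k};Y_k\mid V_k,\mathcal G)\le\mathbb H(Y_k\mid V_k,\mathcal G)-\mathbb H(Y_k\mid V_{\bar k},\mathcal G)+\mathbb H(V_k)\le o(L).$$
Lemma 1 and (4) complete the proof. ∎

### B. Patterns and recycled jamming

A *pattern* is one slot with $\ell_1=0$, $\ell_2=\lambda$, and a finite set of *fresh* digits, each labelled message or noise. A fresh digit is *alone* at a receiver if no other fresh digit shares its row. We use the following terms.

- A *hole* is a row $i\le\ell_k$ of receiver $k$ that receives no fresh noise digit. It is *deep* if $i+2D\le\ell_k$ and $i+D\le m_{\bar k}$.
- A *collision* is a row that receives two fresh noise digits. Its *leading* digit is the one that arrives $D$ higher at the other receiver. The collision is *usable* if that digit arrives there above the floor. A usable collision is *simple* if that digit is also alone there.
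- A *free row* is a row above the floor that receives no fresh digit.

For $\tau=(\tau_1,\tau_2)$, let $N(\tau)$ be the number of free rows of receiver $k$ at heights at most $\tau_k$, summed over $k$. Put $m=(m_1,m_2)$ and $\tau_k^\pm=m_{\bar k}\pm D$. Write $\vee$ for the coordinatewise maximum.

**Lemma 4.** *Suppose a pattern with $\mu$ message digits and an integer $r\ge0$ satisfy the following.*

- **(R1)** *Each message digit arrives alone and above the floor at its own receiver. At the other receiver it arrives at or below the floor, or shares its row with a noise digit.*
- **(R2)** *Each fresh digit arrives at or below some ceiling. No two fresh digits share a row above a ceiling.*
- **(R3)** *Counting both receivers together, there are at least as many usable collisions as holes, and at least as many simple collisions as holes that are not deep.*
- **(R4)** *The free rows satisfy*
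$$\big(N(\tau^-),\,N(m),\,N(\tau^+),\,N(\tau^-\vee m),\,N(\tau^+\vee m)\big)\ge(r,r,2r,2r,3r).\tag{15}$$

*Then for every $J\ge1$ and all large primes $q$ there is an admissible scheme on $2J$ slots with $\dim V_1=\dim V_2=J\mu+(Jr-2)^+$.*

*Proof.* Use the pattern in $J$ slots. In $J$ further slots use its mirror image, with the users interchanged. Each receiver then has $J$ times the total counts in (R3) and (R4). Put $r'=(Jr-2)^+$. Each transmitted digit is the sum of three layers.

*1) Fresh digits.* These are independent uniform symbols.

*2) Coded pairs.* Transmitter $k$ has a further message $\mathbf v_k\in\mathbb F_q^{r'}$ and a noise vector $\mathbf u_k\in\mathbb F_q^{r'}$. For each $k$, each slot and each height $i\in(-D,m_{\bar k}]$, draw an independent uniform linear form $\Lambda_i$ on $\mathbb F_q^{r'}$. Transmitters $k$ and $\bar k$ add $\Lambda_i\mathbf v_k$ and $\Lambda_i\mathbf u_{\bar k}$, respectively, to their digits that arrive at height $i$ at receiver $\bar k$.

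*3) Masks.* Assign to each hole of receiver $k$ a distinct usable collision of receiver $k$, from any slot. Use a simple collision if the hole is not deep. This is possible by (R3).

Let the hole have height $i$. Let $f$ be the leading digit of its collision, and let $f'$ be the fresh digit that shares a row with $f$ at receiver $\bar k$, with $f'=0$ if there is none. In the slot of the hole, the owners of $f$ and $f'$ add $\gamma f$ and $\gamma f'$ to their digits that arrive at height $i+D$ at receiver $\bar k$. The scalar $\gamma$ is chosen separately for each hole.

Receiver $\bar k$ thus sees $\gamma(f+f')$. At receiver $k$, the term $\gamma f$ lands in the hole. The term $\gamma f'$, if present, lands at height $i+2D\le\ell_k$.

*Verification of (A1).* Let $K_k$ be spanned by the fresh parts of the rows of receiver $k$ above its floor, and by the coordinates of $\mathbf v_k$, $\mathbf u_{\bar k}$ and $\mathbf v_{\bar k}+\mathbf u_k$. It contains $V_k$ by (R1).

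Masks for holes of receiver $k$ stay at or below its floor. Masks for holes of receiver $\bar k$ arrive as elements of $K_k$, because their collisions are usable. Hence all rows above the floor lie in $K_k$.

Above the ceiling, fresh digits are alone, the pair $(\mathbf v_{\bar k},\mathbf u_k)$ is absent, and every mask has $f'=0$. So each digit there lies in $K_k$.

*Verification of (A2), free rows.* Set $V_{\bar k}=0$, and for now set the scalars for the holes of receiver $\bar k$ to zero. The free rows of receiver $k$ then depend only on $(\mathbf v_k,\mathbf u_{\bar k},\mathbf u_k)$. Fix a nonzero value of this triple, and consider its image under the random forms.

- If $\mathbf v_k,\mathbf u_{\bar k}$ are linearly independent, their contribution is uniform on the rows up to $\tau_k^+$. There are at most $q^{2r'}$ such pairs.
- If they span a line, their contribution to row $i\le\tau_k^-$ is $\theta\zeta_{i-D}+\theta'\zeta_{i+D}$, where $(\theta,\theta')\ne0$ and the $\zeta_i$ are independent and uniform. These forms are triangular, so the contribution is uniform on those rows. There are at most $2q^{r'+1}$ such pairs.
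- If $\mathbf u_k\ne0$, it adds an independent contribution that is uniform on the rows up to $m_k$.

These cases give five classes of nonzero triples, one for each coordinate of (15). By the union bound, some nonzero triple vanishes on all free rows with probability $O(1/q)$. Fix forms for which the free rows have rank $3r'$ at both receivers.

*Verification of (A2), other rows.* It remains to show that the rows that are not free are linearly independent as forms in the fresh digits.

Without masks, those that are not holes are sums over disjoint sets of digits, and these sets are nonempty by (R1). From each such row select one digit as a column, taking the non-leading digit of a collision. For each hole select its assigned leading digit. The resulting square minor is a polynomial in the scalars $\gamma$.

Consider the coefficient of the product of all these scalars. Every term in a hole row contains a scalar, and there are as many scalars as holes. So only the hole rows supply scalars to this coefficient.

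Hole $i$ contains $\gamma_if_i$, and possibly $\gamma_{i-2D}f'_{i-2D}$ from a lower hole in the same slot. Working upward from the lowest hole, the only way to use each scalar once is to take $\gamma_if_i$ in every hole. The coefficient is therefore $\pm1$.

Together with the free rows, this gives a block triangular minor of size $\dim K_k+\sum_t\ell_k(t)$ that is a nonzero polynomial. It remains a nonzero polynomial when the scalars set to zero are restored as variables. Its degree does not depend on $q$. For large $q$, one choice of scalars makes the minors of both receivers nonzero. ∎

Letting $J\to\infty$ in Lemmas 3 and 4 gives the sum GDoF $(\mu+r)\eta$.

### C. Parameter design

Table I lists seven patterns. The W patterns are for $\Delta=D$, and the S patterns are for $\Delta=-D$. Fresh digits are specified by their heights **at receiver 1**. To get their heights at receiver 2, subtract $\Delta$ for transmitter 1 and add $\Delta$ for transmitter 2.

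Patterns W0 and S0 give the rates of [6] at reduced power. The other five stagger the windows.

**Table I. Patterns.**

| | Range | $w$ | $\lambda$ | Tx 1 message | Tx 1 noise | Tx 2 message | Tx 2 noise | $r$ |
|---|---|---|---|---|---|---|---|---|
| W0 | $w\ge0$ | $w$ | $0$ | $(0,D]$ | none | $(-D,0]$ | none | $\min\{2(w-2D)^+,\frac23w\}$ |
| W1 | $D\le p\le2D$ | $p+2D$ | $2p-D$ | $(0,2D]$ | $(2D,2p]$ | $(2D,2p]$ | $(-D,0]$ | $2D$ |
| W2 | $p\ge2D$ | $2p$ | $p+D$ | $(0,p]$ | $(p,\frac{3p}2+D]$ | $(\frac{3p}2-D,\frac{3p}2+D]$ | $(-D,0]\cup(p,\frac{3p}2-D]$ | $p$ |
| S0 | $w\ge0$ | $w$ | $0$ | none | none | none | none | $\min\{2(w-D)^+,\frac23(w+D)\}$ |
| S1 | $D\le p\le2D$ | $p+D$ | $2p-D$ | $(0,2p-2D]$ | $(-D,0]\cup(2D,w]$ | none | $(2D,w]$ | $2D$ |
| S2 | $p\ge2D$ | $2p-D$ | $p+D$ | $(0,p]$ | $(-D,0]\cup(p,\frac{3p}2]$ | none | $(p,\frac{3p}2]$ | $p$ |
| S3 | $p\ge2D$ | $p-D+r$ | $3p-r$ | $(0,r]\cup(w,\lambda-D]$ | $(-D,0]\cup(r,w]$ | none | $(r,w]\cup(2p,\lambda+D]$ | $\max\{p-D,2D\}$ |

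Conditions (R1) and (R2) can be read off Table I. For S3, use $w\le\lambda-D\le2p\le\lambda+D$.

For (R3), note that holes occur only at receiver 2.

- **W0, W1, S0.** There are no holes.
- **W2.** The holes are $(D,p-D]$, and all are deep. Each receiver has $p/2-D$ usable collisions.
- **S1.** The holes are $(p,2p-D]$. Receiver 1 has $p-D$ simple collisions.
- **S2.** The holes $(D,p-D]$ are deep, and there are $(2D-p/2)^+\le D$ other holes. Receiver 1 has $p/2$ usable collisions, of which $\min\{p/2,2D\}\ge D$ are simple. Receiver 2 has $(p/2-2D)^+$ usable collisions. The totals of holes and usable collisions agree.
- **S3.** Exactly $\lambda$ noise digits arrive in rows $1,\dots,\lambda$ of receiver 2. So that receiver has as many collisions as holes, and they are usable because $\ell_1=0$. If $p\ge3D$, the holes are $(D,p-2D]$, and all are deep. If $p\le3D$, every leading digit comes from the block $(2p,\lambda+D]$, so these collisions are simple.

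Table II lists the free rows and lower bounds on the five counts in (15). Comparing with $r$ gives (R4). For W0 use $r\le(w-D)^+$, and for S0 use $r\le w$.

**Table II. Rates, highest ceilings and free rows.**

| | $\mu+r$ | $m_2$ | Free at Rx 1 | Free at Rx 2 | Lower bounds on the counts in (15) |
|---|---|---|---|---|---|
| W0 | $2D+r$ | $w$ | $(D,\infty)$ | $(D,\infty)$ | $2(w-2D)^+,\ 2(w-D)^+,\ 2w,\ 2(w-D)^+,\ 2w$ |
| W1 | $2D+2p$ | $3p+D$ | $(2p,\infty)$ | $(\lambda,3D]\cup(2p+D,\infty)$ | $2D,\ 6D-2p,\ 8D-2p,\ 4D,\ 6D$ |
| W2 | $2D+2p$ | $3p+D$ | $(\frac{3p}2+D,\infty)$ | $(\frac{3p}2+2D,\infty)$ | $\frac{3p}2-D,\ 2p-2D,\ 2p,\ 3p-2D,\ 3p$ |
| S0 | $r$ | $w$ | $(0,\infty)$ | $(0,\infty)$ | $2(w-D)^+,\ 2w,\ 2w+2D,\ 2w,\ 2w+2D$ |
| S1 | $2p$ | $3p$ | $(2p-2D,2D]\cup(w,\infty)$ | $(\lambda,3D]\cup(p+2D,\infty)$ | as for W1 |
| S2 | $2p$ | $3p$ | $(\frac{3p}2,\infty)$ | $(\frac{3p}2+D,\infty)$ | as for W2 |
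| S3 | $2p$ | $4p-D$ | $(\lambda-D,2p]\cup(\lambda+D,\infty)$ | $(\lambda,\infty)$ | $2r-2D,\ w,\ 2r,\ 2r-2D+w,\ 2r+w$ |

The tables are homogeneous, so we now read them in GDoF units. Approximate $p$ (or $w$ for W0 and S0) from below by rational multiples of $D$, and choose $\eta$ to make all entries integers. It follows that **a pattern achieves $\mu+r$ whenever $w\le\beta$ and $m_2\le M$.**

### D. Rate analysis when $\alpha<1$

Let $2p$ denote the minimum in (9). If $2p\le2\bar\beta/3$, then W0 with $w=\bar\beta$ achieves at least $2D+2p$.

Otherwise $2(\bar\beta-2D)>2\bar\beta/3$, so $\bar\beta>3D$ and $p>D$. The last term of (9) then gives $3p\le1-2D$, that is, $3p+D\le\alpha$. The first two terms give $\max\{p+2D,2p\}\le\bar\beta$. Hence W1 or W2 achieves $2D+2p$.

### E. Rate analysis when $1<\alpha<2$

Let $2p$ denote the right side of (10). Theorem 2 achieves $\phi_1(1)=d_0$, so assume $2p>d_0$. Then $p\le\bar\beta-D$.

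If $\bar\beta+D\ge1$, pattern S0 with $w=\bar\beta$ achieves at least $2p$.

If $\bar\beta+D<1$, then $3p\le1$. Also $d_0<2p<2-4D$, which forces $D<1/3$. Thus $d_0=2D$ and $p>D$. Three cases remain.

- If $p\le2D$, use S1.
- If $p>2D$ and $2p\le\bar\beta+D$, use S2.
- If $p>2D$ and $2p>\bar\beta+D$, then (10) gives $2p\le\alpha/2$, that is, $4p-D\le1$. Use S3, whose width $\max\{2p-2D,\,p+D\}$ is at most $\bar\beta$ by (10).

## V. Proof of Lemma 2

Let $\xi'$ be a conditionally independent copy of $\xi$ given $(Y_k,V,\mathcal G)$. Then $(\xi',\mathcal G)$ has the same law as $(\xi,\mathcal G)$, and $\xi'$ produces the same $V$ and the same $Y_k$.

Each of $\xi$ and $\xi'$ is independent of $\mathcal G$. Expanding $\mathbb I(\xi;\xi',\mathcal G\mid V)$ in two ways therefore gives
$$\mathbb H(Y_k\mid V,\mathcal G)=\mathbb I(\xi;\xi'\mid V,\mathcal G)=\mathbb I(\mathcal G;\xi,\xi')+\mathbb I(\xi;\xi'\mid V).\tag{16}$$

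*Definition of $m$.* Let $\delta_j=x_{kj}-x'_{kj}$, and put
$$\nu(t)=\big\lceil\log\max\{1,|\delta_1(t)|,|\delta_2(t)|\}\big\rceil,\qquad m(t)=\min\{\nu(t)/L,\,M_k\}.$$
Each $m(t)$ takes $O(L)$ values, so $\mathbb H(m)=O(n\log L)$. Equality of the two outputs implies
$$|g_{k1}(t)\delta_1(t)+g_{k2}(t)\delta_2(t)|<1.\tag{17}$$
Since $\frac12\le g_{kj}\le\frac52$, this gives $\max_j|\delta_j|\le2+5\min_j|\delta_j|$. For the index $j$ with $\alpha_{kj}=M_k$, it follows that
$$0\le\nu(t)-Lm(t)\le\log\big(4+10|x_j(t)-x'_j(t)|\big).$$
By the power constraint and Jensen's inequality,
$$\sum_t\mathbb E\big(\nu(t)-Lm(t)\big)=O(n).\tag{18}$$

*The first term of (16).* For fixed $\delta_1(t),\delta_2(t)$, the bounded density shows that (17) has prior probability at most $\min\{1,C\bar P^\beta2^{-\nu(t)}\}$, where $C$ is a constant. Given $(\xi,\xi')$, it has probability one.

A distribution supported on a set of prior probability $\pi$ has divergence at least $\log(1/\pi)$ from the prior. The coefficients are independent over time, so
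$$\mathbb I(\mathcal G;\xi,\xi')\ge\sum_t\mathbb I\big(g_{k1}(t),g_{k2}(t);\xi,\xi'\big)\ge\sum_t\mathbb E(\nu(t)-\beta L)^+-O(n)\ge L\sum_t\mathbb E\ell(t)-O(n).$$
For $\beta=\infty$ we have $\ell=0$, and this bound is trivial.

*The second term of (16).* Let $T'$ be computed from $\xi'$ with the same $m$. We have $|\delta_j|\le2^\nu$, and (17) gives
$$|h_{k1}\delta_1+h_{k2}\delta_2|\le1+\bar P^{-\beta}2^\nu.$$
So corresponding entries of $T$ and $T'$ at time $t$ differ by at most $2+2^{\nu(t)-Lm(t)}$. By (5) and (18), $\mathbb H(T\mid\xi',m)=O(n)$. Therefore
$$\mathbb I(\xi;\xi'\mid V)\ge\mathbb I(T;\xi'\mid V,m)-\mathbb H(m)\ge\mathbb H(T\mid V,m)-O(n\log L).$$
Substituting both estimates in (16) proves (7). ∎

## VI. Converse

**Lemma 5.** *For the symmetric channel, with any $\beta$ and any nominal coefficients,*
$$d_{\rm sum}\le2D+\min\{\bar\beta,\,2(\bar\beta-2D)^+\},\tag{19}$$
$$d_{\rm sum}\le\tfrac23\big(D+\Delta+\max\{\bar\beta+D,M\}\big).\tag{20}$$
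*If $\alpha\ge1$, then also*
$$d_{\rm sum}\le\max\{2(\bar\beta-D),\,1-D,\,0\},\tag{21}$$
$$d_{\rm sum}\le\max\{\bar\beta+D,\,\alpha/2\}.\tag{22}$$

For $\alpha\le1$, bounds (19) and (20) give (9). For $1\le\alpha\le2$, the four bounds give (10). For $\alpha\ge2$, bound (21) gives zero.

### A. The structure of a secure code

In this subsection the link strengths are arbitrary. Take a code whose Fano and leakage terms are $O(n)$, and round its inputs as in Lemma 1. Let $\xi=(W_1,W_2,x_1,x_2)$, which has finite entropy by (5).

Apply Lemma 2 at receiver $k$ with $V=W_k$, obtaining $m_k$, $\ell_k$ and $T_k$. Draw $m_1$ and $m_2$ independently given $(\xi,\mathcal G)$. Put
$$\Sigma=(m_1,m_2),\qquad\lambda=\ell_2-\ell_1,\qquad d_k=R_k/L.$$

We use the following conventions.

- $H$ and $I$ denote entropy and mutual information conditioned on $\Sigma$ and divided by $nL$.
- A *cut* is a sequence of heights determined by $\Sigma$, and $\mathsf E$ is expectation averaged over time.
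- The relations $\lesssim$ and $\approx$ hold up to $O(L^{-1}\log L)$, uniformly in the code.
- $U$ *determines* $U'$ if $H(U'\mid U)\approx0$.

Since $\mathbb H(\Sigma)=O(n\log L)$, conditioning on $\Sigma$ has a negligible effect. In particular, $I(W_1,x_1;W_2,x_2)\approx0$. Counting values shows that
$$H(x[c]\mid x[c'])\lesssim\mathsf E(c'-c)^+,\tag{23}$$
and that any two of $x_{k1}[c]$, $x_{k2}[c]$, $s_k[c]$ determine the third.

**Lemma 6.** *For $k=1,2$,*
$$H(W_k\mid T_k)\approx0,\qquad I(W_{\bar k};T_k)\approx0,\qquad H(T_k\mid Y_k,\mathcal G)\approx0.\tag{24}$$
*For every cut $c\ge0$,*
$$d_k+\mathsf E\ell_k+H(T_k\mid W_k)\lesssim\mathsf Ec+H(x_{k1}[c],x_{k2}[c]\mid W_{\bar k}).\tag{25}$$
*For every cut $c$,*
$$H(T_k\mid x_{k1}[c],x_{k2}[c])\lesssim\mathsf E(c-\ell_k)^+.\tag{26}$$

*Proof.* Reliability and Lemma 1 give $I(W_k;Y_k\mid\mathcal G)\approx d_k$. Using (7), then secrecy, then (U), we obtain
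$$\mathsf E\ell_k+H(T_k,W_k)\lesssim H(Y_k\mid\mathcal G)\approx H(Y_k\mid W_{\bar k},\mathcal G)\lesssim\mathsf E\ell_k+H(T_k\mid W_{\bar k}).$$
The last expression is at most the first. This proves the first two claims of (24), and also
$$H(Y_k\mid\mathcal G)\approx\mathsf E\ell_k+H(T_k).\tag{27}$$
The third claim follows because $H(T_k,Y_k\mid\mathcal G)\lesssim H(T_k)+\mathsf E\ell_k$. For (25), bound $H(Y_k\mid W_{\bar k},\mathcal G)$ instead by (U) with $m=\ell=c$.

For (26), put $\tilde\ell=\max\{c,\ell_k\}$ and $\tilde m=\tilde\ell+m_k-\ell_k$. Let $\tilde T=(x_{k1}[\tilde m],x_{k2}[\tilde m],s_k[\tilde\ell])$. By (U) and (27),
$$H(T_k)-H(\tilde T)\lesssim\mathsf E(\tilde\ell-\ell_k).$$
Both $T_k$ and the pair $(x_{k1}[c],x_{k2}[c])$ determine $\tilde T$, so (26) follows. ∎

Write $X_j[c]=x_{jj}[c]$. Then $x_{21}[c]=X_1[c+a]$ and $x_{12}[c]=X_2[c+b]$. Define
$$A_j(c)=H(X_j[c]),\qquad B_j(c)=H(X_j[c]\mid W_j).$$
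Both are nonincreasing in $c$, up to negligible terms.

The pair $(X_1[\ell_1],x_2)$ determines $T_1$ and hence $W_1$, and $x_2$ can be dropped by independence. Also $T_2$ contains $X_1[m_2+a]$. So (24) gives
$$A_1(c)-B_1(c)\approx\begin{cases}d_1&\text{if }c\le\ell_1,\\0&\text{if }c\ge m_2+a.\end{cases}\tag{28}$$
Consequently
$$d_1\lesssim H(X_1[\ell_1]\mid X_1[m_2+a])\lesssim\mathsf E(m_2+a-\ell_1)^+.\tag{29}$$
In this notation, (25) reads
$$d_1+\mathsf E\ell_1+H(T_1\mid W_1)\lesssim\mathsf Ec+A_1(c)+B_2(c+b),\tag{30}$$
$$d_2+\mathsf E\ell_2+H(T_2\mid W_2)\lesssim\mathsf Ec'+B_1(c'+a)+A_2(c').\tag{31}$$

Finally, $T_2$ contains $X_2[m_2]$, and together with $x_2$ it determines $X_1[\ell_2+a]$. The same is true with the roles of the two inputs exchanged. The chain rule and independence give
$$H(T_2\mid W_2)\gtrsim\max\{A_1(\ell_2+a)+B_2(m_2),\ A_1(m_2+a)+B_2(\ell_2)\},\tag{32}$$
and likewise
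$$H(T_1\mid W_1)\gtrsim\max\{B_1(m_1)+A_2(\ell_1+b),\ B_1(\ell_1)+A_2(m_1+b)\}.\tag{33}$$

For the rest of this section the channel is symmetric. Thus $a=b=\Delta$, $m_k-\ell_k\le\bar\beta$ and $|\lambda|\le M-\bar\beta$.

### B. Proof of bound (19)

Adding (30) and (31) gives $d_1+d_2\lesssim\Phi(c)+\Phi'(c')$, where
$$\Phi(c)=\mathsf E(c-\ell_2)+A_1(c)+B_2(c+\Delta)-H(T_2\mid W_2),$$
and $\Phi'$ is the same expression with the users interchanged.

Using each lower bound in (32) once, we get
$$\Phi(\ell_2+D)+\Phi(m_2+D)\lesssim2D+\bar\beta.$$
So one of these two cuts has $\Phi\lesssim D+\bar\beta/2$.

Next take $c=\max\{\ell_2+D,\,m_2-D\}$. Use the first bound in (32) if $\Delta\ge0$, and the second otherwise. This gives
$$\Phi(c)\lesssim\mathsf E(c-\ell_2)\le D+(\bar\beta-2D)^+.$$
Both estimates also apply to $\Phi'$, which proves (19).

### C. Proof of bound (20)

In (30) take $c=\max\{m_1,\,m_2+D\}$. By (28), $A_1(c)\approx B_1(c)\lesssim B_1(m_1)$. Also $B_2(c+\Delta)\lesssim B_2(m_2)$. The first bound in (33) yields
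$$d_1+A_2(\ell_1+\Delta)-B_2(m_2)\lesssim\bar\beta+\mathsf E(\lambda+D)^+.\tag{34}$$

In (31) take $c'=\min\{\ell_2,\,\ell_1+D\}$, so that $\ell_2-c'=(\lambda-D)^+$. The cut $c''=\min\{\ell_1,\,\ell_2+\Delta\}$ is at most $c'+\Delta$. By (28) and (23),
$$B_1(c'+\Delta)\lesssim A_1(c'')-d_1\lesssim A_1(\ell_2+\Delta)+\mathsf E(\Delta+\lambda)^+-d_1,$$
$$A_2(c')\lesssim A_2(\ell_1+\Delta)+\mathsf E(\Delta-\lambda)^+.$$
Insert these and the first bound of (32) in (31), and add (34). All entropies cancel. Since $(\Delta+\lambda)^++(\Delta-\lambda)^+=\Delta+\max\{D,|\lambda|\}$, we obtain
$$2d_1+d_2\lesssim\bar\beta+\Delta+\mathsf E\big[(\lambda+D)^+-(\lambda-D)^++\max\{D,|\lambda|\}\big].$$

Interchanging the users replaces $\lambda$ by $-\lambda$. The values of $(\lambda+D)^+-(\lambda-D)^+$ at $\lambda$ and $-\lambda$ sum to $2D$. Hence
$$3(d_1+d_2)\lesssim2\bar\beta+2\Delta+2D+2\max\{D,\,M-\bar\beta\},$$
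which is (20).

### D. Proof of bounds (21) and (22)

Here $\Delta=-D$ and $|\lambda|\le1-\bar\beta$. By (29) and its mirror image,
$$d_1+d_2\lesssim\mathsf E\big[(\bar\beta-D+\lambda)^++(\bar\beta-D-\lambda)^+\big].$$
This gives (21).

For (22), we first bound the jamming entropy from below. Since $\ell_1+D\ge0$, the triple $(Y_2,\mathcal G,X_2[\ell_1+D])$ determines $x_{21}[\ell_1+D]=X_1[\ell_1]$, and hence $W_1$. By (24), $(Y_2,\mathcal G)$ determines $X_2[m_2]$. Secrecy therefore gives
$$d_1\approx H(W_1\mid Y_2,\mathcal G)\lesssim H(X_2[\ell_1+D]\mid X_2[m_2]).\tag{35}$$

Now apply (26) at receiver 1 with $c=m_2+D$. The conditioning variable is $Z=(X_1[m_2+D],X_2[m_2])$, and $I(W_1;Z)\approx0$ by (28). Since $T_1$ determines $W_1$,
$$\mathsf E(\bar\beta+D+\lambda)^+\gtrsim H(T_1\mid Z)\gtrsim d_1+H(T_1\mid Z,W_1,x_1)\gtrsim d_1+H(X_2[\ell_1-D]\mid X_2[m_2]).$$
By (35), the right side is at least $2d_1$, up to negligible terms. Adding the mirror image gives
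$$2(d_1+d_2)\lesssim\max\{2(\bar\beta+D),\,1+D\},$$
which is (22). Letting $P\to\infty$ completes the proof of Lemma 5. ∎

## VII. Conclusion

For i.i.d. estimation errors, we determined the secure sum GDoF of the symmetric two-user interference channel at every CSIT precision, apart from a null set of coefficients at $\alpha=1$. For $2/3<\alpha<1$, GWC-TIN can be beaten exactly when $\beta>2(1-\alpha)$. We also determined the finite precision region for arbitrary link strengths.

The full region at intermediate precision remains open, although Lemma 6 holds in that generality. Our converse uses the independence of the errors over time, so it does not cover an error that stays fixed throughout a codeword.

## Appendix A: Achievability at $\alpha=1$

We use a consequence of Sprindžuk's theorem [19]. For almost every real $\rho$ and every integer $\kappa\ge1$, there is $c>0$ such that
$$|F(\rho)|\ge c\,H_0^{-\kappa}$$
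for every nonzero integer polynomial $F$ of degree less than $\kappa$ whose coefficients are bounded by $H_0$. For almost all nominal coefficients, $\rho=(h_{11}h_{22}/h_{12}h_{21})^{1/2}$ has this property.

Assume $\beta>0$, since otherwise there is nothing to prove. Fix $\kappa$ and a small $\eta$. Take the linear scheme of Lemma 4 for pattern W2 with $D=\Delta=1$ digit. Let $p$ be the largest even integer with $2p\eta\le\beta$ and $(3p+2)\eta\le1$. This scheme uses $O(1/\eta)$ digits per slot.

Modify the mapping in Lemma 3 as follows. Put $Q=\bar P^{\kappa\eta}$ and choose a prime $q=\Theta(Q^{1/(\kappa+2)})$. In (12), replace the weight $Q^{i-1}$ by
$$\omega_i=\rho^iQ^{\lceil i/\kappa\rceil-1},$$
and send zero in place of the digits with $i\equiv1\pmod\kappa$. For the remaining digits, $\rho^{-1}\omega_i=\omega_{i-1}$. So $s_k$ is a constant multiple of $\sum_i\omega_i(\mathsf x_k(i)+\mathsf x_{\bar k}(i+1))$.

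Rows $j\kappa+1,\dots,j\kappa+\kappa$ contribute a constant times $Q^jF_j(\rho)$. Here $F_j$ has degree less than $\kappa$ and coefficients in $[0,2q]$. Changing $F_j$ changes this contribution by $\Omega(Q^jq^{-\kappa})=\Omega(q^2Q^{j-1})$, while all lower heights together contribute $O(qQ^{j-1})$.

Thus, for large $P$, $s_k[0]$ determines all rows above height $\kappa$, except the $O(1/(\kappa\eta))$ rows per slot that contain an omitted digit. Also $\log q=\frac{\kappa}{\kappa+2}\eta L+O(1)$. So (13) holds with an additional error $O(\kappa\eta+1/\kappa)\,nL$.

Moreover $q\omega_i=O(\bar P^{i\eta})$, so the power constraint is met. After the omitted digits are revealed, the proof of (14) applies with the same additional error. We therefore achieve the sum GDoF
$$(2p+2)\eta-O(\kappa\eta+1/\kappa).$$
Letting $\eta\to0$ and then $\kappa\to\infty$ gives $\min\{\beta,2/3\}$. ∎

## Appendix B: Proof of Theorem 2

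### A. Converse

Use Section VI-A with $\beta=0$. Then $m_k=\ell_k$ and $-M_1\le\lambda\le M_2$. Put $\theta=\max\{a,-b\}$ and $\kappa=\max\{-a,b,0\}$, so that $C_1=\theta+\kappa$. Define
$$\Gamma=H(X_1[\ell_1]\mid X_1[\ell_2+a])+H(X_2[\ell_1+b]\mid X_2[\ell_2]).$$
Inequality (26) at receiver 1, with $c=\ell_2+\theta$, gives $\Gamma\lesssim\mathsf E(\lambda+\theta)^+$.

Next use (31) with $c'=\min\{\ell_2,\ell_1+\kappa\}$. Up to negligible terms, its left side is at least $\mathsf E\ell_2+A_1(\ell_2+a)+A_2(\ell_2)$. By (28), its right side is at most
$$\mathsf Ec'+A_1(\min\{\ell_1,\ell_2+a\})-d_1+A_2(\min\{\ell_2,\ell_1+b\}).$$
Hence $d_1+\mathsf E(\lambda-\kappa)^+\lesssim\Gamma$. Combining the two bounds on $\Gamma$, and recalling (29),
$$d_1\lesssim\mathsf E\min\{(\lambda+\theta)^+,C_1\},\qquad d_1\lesssim\mathsf E(\lambda+a)^+.\tag{36}$$

If $a+b\ge0$, then $\theta=a$. So $d_1\lesssim\mathsf E\phi_1(\lambda)$, and by symmetry $d_2\lesssim\mathsf E\phi_2(\lambda)$. The limiting pair lies in the stated hull.

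If $a+b<0$, let $\chi(\lambda)$ be $(\lambda-b)/|a+b|$ clipped to $[0,1]$. Since $C_1\ge|a+b|$, the first integrand in (36) is at most $C_1\chi$. The second is at most $(M_2+a)^+\chi$, because $\chi=1$ when $\lambda>-a$. Thus
$$d_1\lesssim\phi_1(M_2)\,\mathsf E\chi.$$
Interchanging the users gives $d_2\lesssim\phi_2(-M_1)(1-\mathsf E\chi)$. The limiting pair again lies in the hull.

### B. Achievability

We use Gaussian jamming [2], [9] and decodable jamming [20]. The signals below depend only on the link strengths, so they work for every $\beta$.

Suppose $-a\le\lambda\le b$, and by symmetry $0\le\lambda\le M_2$. With $V_1,V_2,U$ independent $\mathcal N(0,\frac12)$, send
$$x_1=\bar P^{\lambda-\alpha_{21}}V_1,\qquad x_2=\bar P^{-\alpha_{12}}V_2+\bar P^{\lambda-\alpha_{22}}U.$$
The jamming covers $V_1$ at receiver 2. It reaches receiver 1 at height $\lambda-b\le0$. So (4) gives $(a+\lambda,\,b-\lambda)=(\phi_1(\lambda),\phi_2(\lambda))$.

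For every other $\lambda$, one of $\phi_1(\lambda),\phi_2(\lambda)$ is zero. By monotonicity and symmetry it remains to achieve $(d,0)$, where $d=\phi_1(M_2)>0$.

If $a+b\ge0$, then $d=a+\lambda$ with $\lambda=\min\{M_2,b^+\}$. Use the signals above with $V_2=0$, and omit $U$ if $\lambda=0$.

If $a+b<0$, then $\kappa=(-a)^+$ and $C_1=\kappa-b$. Put $\lambda=d-a$, which lies in $[\kappa,M_2]$. Let $V_1,U_1$ be uniform on $[0,\frac12]$, and let $U_2$ be uniform on $\{1,\dots,\lfloor\bar P^{\lambda-\kappa}\rfloor\}$, all independent. Send
$$x_1=\bar P^{-\alpha_{11}}(\bar P^dV_1+U_1),\qquad x_2=\bar P^{\kappa-\alpha_{22}}U_2.$$

At receiver 1, the values of $U_2$ have spacing of order $\bar P^{C_1}\ge\bar P^d$. Thus $\mathbb H(U_2\mid y_1,\mathcal G)=O(1)$, and $\mathbb I(V_1;y_1\mid\mathcal G)\ge dL-O(1)$.

At receiver 2, $\mathrm h(y_2\mid\mathcal G)\le\lambda L+O(1)$. The contribution of $U_1$ and $z_2$ is of order $\bar P^\kappa$, which is the spacing of $U_2$ there. Therefore
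$$\mathrm h(y_2\mid V_1,\mathcal G)=\mathbb I(U_2;y_2\mid V_1,\mathcal G)+\mathrm h(y_2\mid V_1,U_2,\mathcal G)\ge(\lambda-\kappa)L+\kappa L-O(1).$$
The leakage is $O(1)$, so (4) gives $(d,0)$. Time sharing completes the proof. ∎
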